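# Graphical Model Selection for Non-Gaussian Time Series: Polynomial Sample Complexity in the Memory Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a stationary vector time series must be observed in order to recover its conditional independence graph (CIG) when the process is neither Gaussian nor parametric. The process may be an arbitrary nonlinear function of hidden i.i.d. innovations. We require bounded Fisher information and a nonlinear impulse response of energy $U$ and duration $\mu$. For graphs with $p$ nodes, degree at most $s$, and edges of conditional mutual information rate at least $\varepsilon$, we show that $\mu^{O(Us^2/\varepsilon^2)}+\mathrm{poly}(sU/\varepsilon)\,\mu\log p$ samples suffice for large $\mu$. The sample size is thus polynomial in the memory length, although the class contains functions of $\mu$ variables with no prescribed form. A matching lower bound shows that the exponent $Us^2/\varepsilon^2$ is optimal up to an absolute constant and that a term of order $\mu\log p$ is necessary. If the response energy is bounded only in mean instead of mean square, the required sample size is exponential in $\mu$.

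## I. Introduction

Consider a stationary time series with $p$ scalar components, such as a multichannel brain recording. Its CIG joins two components if their entire trajectories are dependent given the trajectories of all other components [2]. Graphical model selection (GMS) is the task of recovering this graph from $N$ consecutive samples. We are interested in sparse graphs and in sample sizes that grow only logarithmically with $p$.

Jung [1] showed that, for Gaussian processes, GMS needs no parametric model. Eigenvalue bounds on the spectral density matrix and a bounded correlation width suffice. His sample size is quadratic in the width, and he asked whether this dependence is real. He also noted that for non-Gaussian data his method returns the partial correlation graph, which can differ from the CIG. This paper shows that nonparametric selection of the CIG itself remains possible without Gaussianity, and determines what memory then costs.

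*a) Existing Work:* For Gaussian processes, further selection methods are given in [4], [5], and a lower bound that does not grow with the width in [3]. Spectral methods have been extended to non-Gaussian data [6]–[8], commonly under Wu's physical dependence conditions [16]. Their target remains the partial correlation graph. Bhattacharya, Johannes and Subba Rao [9] construct non-Gaussian processes with a prescribed CIG within a parametric exponential family. Shi and Shah [11] study individual conditional independence tests for time series. We know of no earlier uniform finite-sample guarantee for the CIG over a nonparametric class of nonlinear processes.

The apparent obstacle is dimension. A component with memory $\mu$ has to be examined on windows of at least $\mu$ samples. Plug-in estimators of information rates, as used for directed information graphs [10], have a cost exponential in the window length. For general distributions, even the Gaussian-smoothed entropy needs exponentially many samples in the dimension [12].

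Low-degree approximation is known to avoid such costs in other problems. Bizeul and Klartag [13] use it for Lipschitz regression, and [14] derives per-coordinate divergence bounds from low-degree moments. Ghazi, Kamath and Raghavendra [15] reduce the number of variables of low-degree Gaussian polynomials. In our problem the inputs are unobserved, their law and even their state space are unknown, and only one trajectory is available.

*b) Contribution:* Let $N^*$ be the minimax sample size for the class defined in Section II. For large $\mu$, and in the parameter range of Corollary V.2, we prove

$$
\mu^{c\,Us^2/\varepsilon^2}+c\,\mu\log p\ \le\ N^*\ \le\ \mu^{C\,Us^2/\varepsilon^2}+(sU/\varepsilon)^{C}\mu\log p, \tag{1}
$$

with absolute constants $c,C>0$. No linearity, convexity, Lipschitz continuity or light tails are assumed. The lower bound shows that, in contrast to the Gaussian case, no fixed power of $\mu$ suffices for all edge strengths.

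The main tool is an alphabet reduction theorem (Theorem IV.2). It replaces each hidden innovation by a symbol from an alphabet of polynomial size, while nearly preserving the law of the noisy output. Its proof combines a soft covering estimate in the spirit of Wyner [18] with the projection inequality known as the quantum union bound [19]. We also borrow minimum complexity estimation [17], the continuity of entropy in Wasserstein distance [20], [26], and neighborhood selection by conditional entropies [24].

Our results concern sample size. The selection scheme uses exhaustive search, and its constants are far too large for practical use.

*c) Outline of the Paper:* Section II defines the process class and Section III the selection scheme. Section IV proves the upper bound in (1), and Section V states the lower bounds. The longer proofs are in the appendices.

*Notation and basic definitions.* We write $[p]=\{1,\dots,p\}$, $|\cdot|$ for the Euclidean norm, and $\|X\|_q=(\mathrm E|X|^q)^{1/q}$. Logarithms are natural. The letters $c,C$ denote positive absolute constants. The symbols $h$, $I$, $\mathrm{KL}$, $\mathrm{TV}$ and $W_2$ denote differential entropy, mutual information, relative entropy, total variation and quadratic Wasserstein distance. A vector $X$ with density $f$ has Fisher information $J(X)=4\int|\nabla\sqrt f|^2$. The vector $Z$ is standard Gaussian and independent of everything else.

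We use four standard facts. In the first two, $T$ is a square integrable vector-valued function of independent variables $w_j$, the operator $\mathrm E_j$ integrates out $w_j$, and $\zeta_j=T-\mathrm E_jT$. A function has *degree at most $d$* if it is a sum of functions of at most $d$ variables each.

- **(F1)** (Efron–Stein; see [21, Ch. 8].) For every index set $S$, we have $\mathrm E|T-\mathrm E[T\mid w_S]|^2\le\sum_{j\notin S}\mathrm E|\zeta_j|^2$. The $L^2$ projection $P$ of $T$ onto degree at most $d$ satisfies $\mathrm E|T-P|^2\le d^{-1}\sum_j\mathrm E|\zeta_j|^2$.
- **(F2)** ([22].) $\|T-\mathrm ET\|_4^2\le3\sum_j\|\zeta_j\|_4^2$. The vector case follows by applying the scalar martingale inequality to $\langle Z,T\rangle$.
- **(F3)** ([23].) $J$ is convex in the density. For $X\in\mathbb R^D$, we have $J(X+\sqrt\eta Z)\le D/\eta$ and $0\le h(X+\sqrt\eta Z)-h(X)\le\eta J(X)/2$. If $J(X)\le D$, then $h(X)\ge\frac D2\log(2\pi e)$.
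- **(F4)** (HWI inequality [20].) If $X,X'$ have finite second moments, then $h(X')\le h(X)+W_2(X,X')\sqrt{J(X)}$.

## II. Problem Formulation

Let the innovations $w[n]$, $n\in\mathbb Z$, be i.i.d. with values in a standard Borel space. We observe $N$ samples of a zero-mean, finite-variance process

$$
\mathbf x[n]=F(\dots,w[n-1],w[n],w[n+1],\dots)\in\mathbb R^p .
$$

The measurable map $F$, the innovations, their law and their state space are all unknown. For $A\subseteq[p]$, we write $x_A$ for the trajectories of the components in $A$, and $x_A[1{:}n]$ for their first $n$ samples.

The CIG has the edge $(r,r')$ unless $x_r$ and $x_{r'}$ are conditionally independent given $x_{[p]\setminus\{r,r'\}}$. The neighborhood of node $r$ is $\mathcal N(r)$. Second-order statistics do not determine this graph. For example, with standard Gaussian innovations, let $x_1[n]=w_1[n]$ and $x_2[n]=w_2[n]+w_1[n-1]w_1[n-2]$. These components are dependent, but they are white and uncorrelated.

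We make four assumptions, which parallel those of [1].

**Assumption 1.** $J(x_A[1{:}n])\le|A|\,n$ for all nonempty $A\subseteq[p]$ and all $n\ge1$.

For a Gaussian process this follows from the lower eigenvalue bound $\mathbf S(\theta)\succeq\mathbf I$ of [1]. The constant one only fixes the scale. By subadditivity and (F3), the entropy rates

$$
\bar h(A):=\lim_{n\to\infty}\tfrac1n h(x_A[1{:}n]),\qquad \bar h(r\mid B):=\bar h(B\cup\{r\})-\bar h(B)
$$

exist and are finite. We set $\bar h(\emptyset)=0$. The rate $\bar h(r\mid B)$ does not increase when $B$ is enlarged.

**Assumption 2.** For every $r$, we have $|\mathcal N(r)|\le s$, and $x_r$ is conditionally independent of all its non-neighbors jointly, given $x_{\mathcal N(r)}$.

The second condition is the local Markov property. It holds for the Gaussian class of [1] and for the models of [9].

**Assumption 3.** Every edge $(r,r')$ has strength at least $\varepsilon$, that is,

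$$
\lim_{n\to\infty}\tfrac1n I\big(x_r[1{:}n];x_{r'}[1{:}n]\ \big|\ x_{[p]\setminus\{r,r'\}}[1{:}n]\big)\ge\varepsilon .
$$

For a Gaussian process with partial coherence $\gamma(\theta)$, this limit is $-\frac12\int_0^1\log(1-|\gamma(\theta)|^2)\,d\theta$. Thus $\varepsilon$ plays the role of $\rho_{\min}^2$ in [1].

To quantify memory, let $\mathbf x^*$ be the process obtained by replacing $w[0]$ with an independent copy. We call $\Delta_r[m]:=x_r[m]-x_r^*[m]$ the *impulse response* of component $r$.

**Assumption 4.** For every $r$,

$$
\Big\|\sum_{m\in\mathbb Z}e^{|m|/\mu}\,\Delta_r[m]^2\Big\|_2\le U . \tag{2}
$$

By Minkowski's inequality, (2) holds if $\sum_m e^{|m|/\mu}\|\Delta_r[m]\|_4^2\le U$. The numbers $\|\Delta_r[m]\|_4$ are the physical dependence measures of [16]. Hence every process for which they decay geometrically satisfies (2) with some $U$ and $\mu$. For a linear filter of length $\mu$ driven by independent noise entries of bounded kurtosis, $U$ is a constant multiple of the largest output variance, whatever $\mu$ is.

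We take $s\ge1$, $\mu\ge1$ and $0<\varepsilon\le1$, and denote by $\mathcal M$ the class of processes satisfying Assumptions 1–4. The Cramér–Rao inequality and (F1) give $1\le\operatorname{Var}x_r[0]\le U/2$, so we may assume $U\ge2$. The minimax sample size $N^*$ is the least $N$ for which some, possibly randomized, method returns the CIG with probability at least $2/3$ for every process in $\mathcal M$.

Integer-valued processes, such as spike counts, are covered after dithering. The density

$$
\varphi(v)=\tfrac18\cos^2(\pi v/16),\qquad |v|\le8, \tag{3}
$$

has Fisher information $\pi^2/64<1/6$. Replace each sample $x$ by $20x+v$, with independent $v\sim\varphi$, and center. Since $x$ can be read off from the result, the CIG and the edge strengths are unchanged. Assumption 1 then holds by convexity, and $U$ grows by at most a constant factor.

Entropy rates characterize the neighborhoods.

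**Lemma II.1.** *(a) Under Assumption 1, if $x_r$ and $x_B$ are conditionally independent given $x_A$, then $\bar h(r\mid A\cup B)=\bar h(r\mid A)$.*

*(b) For a process in $\mathcal M$, let $h_r^*=\bar h(r\mid[p]\setminus\{r\})$ and $B\subseteq[p]\setminus\{r\}$. Then $\bar h(r\mid B)=h_r^*$ if $B\supseteq\mathcal N(r)$, and $\bar h(r\mid B)\ge h_r^*+\varepsilon$ otherwise.*

*Proof:* Appendix A. ∎

## III. The Selection Scheme

By Lemma II.1, it suffices to estimate $\bar h(A)$ for all sets with $|A|\le s+1$. We do so by compressing blocks of the data with low-degree codebooks. The scheme uses the parameters

$$
\eta=\frac{\varepsilon}{60(s+1)},\qquad d=\Big\lceil\frac U{\eta^2}\Big\rceil,\qquad \beta=\frac{\eta^4}{8U^2},
$$

$$
L=\Big\lceil\frac{16e^9U\mu}{\beta^3}\Big\rceil,\qquad \tau=\frac{4(s+1)U^2}{\beta^2},\qquad K=\Big\lceil\frac{L^2e^{\tau/\eta}}{\beta^2}\Big\rceil .
$$

Only the block length $L$ and the alphabet size $K$ depend on $\mu$, and both are polynomial in it.

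### A. Entropy Rate Estimation

Fix $A$ with $k=|A|\le s+1$, and put $D=kL$ and $b=2U\sqrt D/\eta$. A *codebook* is a map $\Gamma:[K]^L\to\mathbb R^D$. With $\theta$ uniform on $[K]^L$, define

$$
\varrho_\Gamma(y)^2=-2\eta\log\mathrm E_\theta\exp\Big(-\frac{|y-\Gamma(\theta)|^2}{2\eta}\Big),\qquad \ell_\Gamma(y)=\min\{\varrho_\Gamma(y)^2,b^2\}.
$$

The negative log-density of $\Gamma(\theta)+\sqrt\eta Z$ at $y$ is $\varrho_\Gamma(y)^2/(2\eta)+\frac D2\log(2\pi\eta)$.

By the Gibbs variational formula, $\varrho_\Gamma(y)^2$ is the minimum over laws $\pi$ of $\mathrm E_\pi|y-\Gamma(\theta)|^2+2\eta\,\mathrm{KL}(\pi\|\mathrm{unif})$. Hence $\varrho_\Gamma(y)$ is 1-Lipschitz in $y$, and also in $\Gamma$ for the norm $\max_\theta|\Gamma(\theta)|$. The loss $\ell_\Gamma(y)$ therefore lies in $[0,b^2]$ and is $2b$-Lipschitz in each argument. Our parameters satisfy

$$
\beta b^2=\tfrac12\eta^2D,\qquad 2b\beta\sqrt D\le\tfrac12\eta^2D. \tag{4}
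$$

The codebooks of degree at most $d$ form a linear space of dimension at most $D(LK)^d$. Those with $\mathrm E_\theta|\Gamma(\theta)|^2\le4UD$ have maximum norm at most $2K^{L/2}\sqrt{UD}$. Let $\mathcal C$ be a maximal $\beta\sqrt D$-separated subset of them in the maximum norm. The volume bound, together with $1+4K^{L/2}\sqrt U/\beta\le K^L$, gives

$$
\log|\mathcal C|\le D(LK)^d\,L\log K\le(s+1)(LK)^{d+2}. \tag{5}
$$

Cut the observed samples of $x_A$ into $M=\lfloor N/L\rfloor$ consecutive blocks $X_1,\dots,X_M\in\mathbb R^D$. With independent standard Gaussian vectors $Z_i$, set

$$
\hat h(A)=\frac1{2\eta L}\min_{\Gamma\in\mathcal C}\frac1M\sum_{i=1}^M\ell_\Gamma(X_i+\sqrt\eta Z_i)+\frac k2\log(2\pi\eta). \tag{6}
$$

### B. Entropy Based GMS

**Algorithm 1.**

1. Compute $\hat h(A)$ by (6) for all nonempty $A$ with $|A|\le s+1$. Set $\hat h(\emptyset)=0$.
2. For a node $r$, compute $\hat h(B\cup\{r\})-\hat h(B)$ for all $B\not\ni r$ with $|B|\le s$. Let $\widehat{\mathcal N}(r)$ be the intersection of all sets $B$ whose value is within $\varepsilon/2$ of the smallest one.
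3. Repeat step 2 for every node. Join $r$ and $r'$ if each lies in the estimated neighborhood of the other.

## IV. Selection Consistency of the Proposed Scheme

We first show that the smallest expected loss over $\mathcal C$ determines $\bar h(A)$. We then show that the empirical losses in (6) are close to their expectations. Throughout this section, the process belongs to $\mathcal M$ and $A$ is fixed.

*Deterministic Part.* Let $X=x_A[1{:}L]$, and keep only the part of $X$ driven by the innovations of the same block:

$$
T=\mathrm E\big[X\mid w[1],\dots,w[L]\big],\qquad \zeta_j=T-\mathrm E_jT,\qquad \widetilde Y=T+\sqrt\eta Z .
$$

**Lemma IV.1.** *We have $\mathrm E|\zeta_j|^4\le(kU)^2$, $\mathrm E|T|^2\le UD$ and $\mathrm E|\widetilde Y|^4\le16U^2D^2$. Moreover, $|h(\widetilde Y)-L\bar h(A)|\le\eta D$.*

*Proof:* Appendix B. ∎

By (F1), $T$ is close to a function of degree $d$. This does not yet give a finite description, because the innovations range over an arbitrary space. A natural remedy is to restrict each innovation to $K$ randomly drawn values.

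Soft covering shows that this restriction is nearly invisible when the response $\zeta_j$ is small. However, a fixed fraction of the innovations may have large responses, and the errors they cause could add up coherently. The next theorem shows that they can be made to add up in mean square.

**Theorem IV.2 (alphabet reduction).** *Let $T$ be any square integrable $\mathbb R^D$-valued function of independent variables $w_1,\dots,w_L$ in standard Borel spaces, and let $\zeta_j=T-\mathrm E_jT$. Let $\mathbf W=(W_{j,a})_{j\in[L],a\in[K]}$ be a table of independent entries, with $W_{j,a}$ distributed as $w_j$. For an independent uniform $\theta\in[K]^L$, put*

$$
\mathbf W_\theta=(W_{j,\theta_j})_{j\in[L]},\qquad Y=T(\mathbf W_\theta)+\sqrt\eta Z .
$$

*Then, for any $K\ge1$ and $\eta,\tau>0$, there is a random vector $Y'$, jointly distributed with $(\mathbf W,Y)$, such that*

$$
\mathrm E|Y-Y'|^2\le4\sum_{j=1}^L\mathrm E\big[|\zeta_j|^2\,\mathbf 1\{|\zeta_j|^2>\tau\}\big], \tag{7}
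$$

$$
\mathrm E\,\mathrm{TV}\big(\mathrm{Law}(Y'\mid\mathbf W),\mathrm{Law}(Y)\big)\le L\sqrt{e^{\tau/\eta}/K}. \tag{8}
$$

*Proof:* Appendix C. ∎

As a consequence, the fixed family $\mathcal C$ contains a nearly optimal codebook for every process in $\mathcal M$.

**Lemma IV.3.** *With $\Lambda:=2\eta\,h(\widetilde Y)-\eta D\log(2\pi\eta)$,*

$$
\Lambda-2\eta^2D\le\min_{\Gamma\in\mathcal C}\mathrm E\,\ell_\Gamma(\widetilde Y)\le\Lambda+7\eta^2D .
$$

*Proof:* Appendix D. ∎

*Stochastic Part.* The blocks $X_i$ are dependent and may have heavy tails. Nevertheless, the empirical losses concentrate exponentially.

**Lemma IV.4.** *With probability at least $1-3|\mathcal C|e^{-\beta^2M}$,*

$$
\max_{\Gamma\in\mathcal C}\Big|\frac1M\sum_{i=1}^M\ell_\Gamma(X_i+\sqrt\eta Z_i)-\mathrm E\,\ell_\Gamma(\widetilde Y)\Big|\le2\eta^2D .
$$

*Proof:* Appendix E. ∎

*Main Result.* The two parts combine as follows.

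**Theorem IV.5.** *Let $\delta\in(0,1)$. For every process in $\mathcal M$, Algorithm 1 returns the CIG with probability at least $1-\delta$ if*

$$
\lfloor N/L\rfloor\ge\beta^{-2}\Big[(s+1)(LK)^{d+2}+\log(3p^{s+1}/\delta)\Big]. \tag{9}
$$

*In particular, with $d=\lceil3600\,U(s+1)^2/\varepsilon^2\rceil$, it suffices that*

$$
N\ge e^{(sU/\varepsilon)^C}\mu^{3d+7}+(sU/\varepsilon)^C\mu\log(p/\delta). \tag{10}
$$

*Proof:* Step 1 involves at most $p^{s+1}$ sets. By (5), (9) and a union bound, the event of Lemma IV.4 holds for all of them with probability at least $1-\delta$.

On this event, Lemma IV.3 shows that the minimum in (6) is within $9\eta^2D$ of $\Lambda$. Thus $|L\hat h(A)-h(\widetilde Y)|\le\frac92\eta D$, and Lemma IV.1 gives

$$
|\hat h(A)-\bar h(A)|\le6\eta k\le\varepsilon/10 .
$$

Every value in step 2 is therefore within $\varepsilon/5$ of $\bar h(r\mid B)$. By Lemma II.1, supersets of $\mathcal N(r)$ have values in $[h_r^*-\varepsilon/5,h_r^*+\varepsilon/5]$, and all other sets have values at least $h_r^*+4\varepsilon/5$. So step 2 retains exactly the supersets of $\mathcal N(r)$ of size at most $s$. These include $\mathcal N(r)$ itself, whence $\widehat{\mathcal N}(r)=\mathcal N(r)$.

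Finally, (10) implies (9) for a suitable $C$, because $L\le(sU/\varepsilon)^{O(1)}\mu$ and $K\le e^{(sU/\varepsilon)^{O(1)}}\mu^2$. ∎

## V. Fundamental Limits

The exponent $d$ arose from three steps:

1. An entropy error $\varepsilon$ allows an error $\eta\approx\varepsilon/s$ per component.
2. This accuracy requires a mean-square approximation error of order $\eta^2$.
3. Truncation at degree $d$ leaves a mean-square error $U/d$.

The next theorem shows that all three steps are tight simultaneously, for every selection method.

**Theorem V.1.** *Let $s\ge2$, $p\ge s+1$, $U\ge10^5$ and $\varepsilon\le10^{-3}/s$. Put*

$$
f=\frac{1200\,\varepsilon}{s-1},\qquad q=\Big\lfloor\frac U{600f^2}\Big\rfloor .
$$

*If $\mu\ge256q^2$, then $N^*>\mu^{q/4}$ and $N^*\ge c\,\mu\log p$.*

*Proof:* Appendix F. ∎

Since $q$ is of order $Us^2/\varepsilon^2$, Theorems IV.5 and V.1 give the characterization announced in the introduction.

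**Corollary V.2.** *There are absolute constants $c,C>0$ such that (1) holds whenever $s\ge2$, $p\ge s+1$, $U\ge10^5$, $\varepsilon\le10^{-3}/s$ and $\mu\ge e^{(sU/\varepsilon)^C}$. In particular, for fixed $p,s,U,\varepsilon$ in this range,*

$$
c\,\frac{Us^2}{\varepsilon^2}\le\liminf_{\mu\to\infty}\frac{\log N^*}{\log\mu}\le\limsup_{\mu\to\infty}\frac{\log N^*}{\log\mu}\le C\,\frac{Us^2}{\varepsilon^2}.
$$

Assumption 4 involves fourth moments of the impulse response. Second moments, which would suffice to describe a Gaussian process, are not enough.

**Theorem V.3.** *Let $p\ge2$, $U\ge10^5$, $\varepsilon\le1/4$ and $\mu\ge2$. If the norm $\|\cdot\|_2$ in (2) is replaced by the expectation, then the minimax sample size of the resulting class is at least $2^{\lfloor\mu\rfloor/2-1}-\mu$.*

*Proof:* Appendix G. ∎

## VI. Conclusion

The CIG of a sparse, stationary, nonlinear process can be learned from a sample size logarithmic in the number of components and polynomial in the memory length. The degree of the polynomial is of exact order $Us^2/\varepsilon^2$. The key step is that hidden innovations can be restricted to alphabets of polynomial size, after which entropy rates can be estimated by compression.

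Three questions remain open. We do not know whether a comparable sample size can be achieved in polynomial time. We have not determined how the coefficient of $\mu\log p$ depends on $s$, $U$ and $\varepsilon$. Finally, Lemma IV.4 uses the exponential weight in (2), so polynomially decaying responses, which [1] permits in the Gaussian case, are not covered.

## Appendix A: Proof of Lemma II.1

(a) Fix $n$ and $l$. Split the interval $[1-l,Mn+l]$ into $M$ blocks of length $n$ and $2l$ boundary samples. The chain rule, the fact that conditioning reduces entropy, and stationarity give

$$
h\big(x_r[1{-}l:Mn{+}l]\mid x_A[1{-}l:Mn{+}l]\big)\le M\,h\big(x_r[1{:}n]\mid x_A[1{-}l:n{+}l]\big)+2l\,h(x_r[0]).
$$

Divide by $M$, let $M\to\infty$, and then let $l\to\infty$. Mutual information is continuous along increasing $\sigma$-fields, so

$$
n\,\bar h(r\mid A)\le h(x_r[1{:}n])-I(x_r[1{:}n];x_A).
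$$

By conditional independence, the last term equals $I(x_r[1{:}n];x_{A\cup B})$, which is at least $I(x_r[1{:}n];x_{A\cup B}[1{:}n])$. Dividing by $n$ and letting $n\to\infty$ yields $\bar h(r\mid A)\le\bar h(r\mid A\cup B)$. The reverse inequality is monotonicity.

(b) Part (a) and Assumption 2 give $\bar h(r\mid\mathcal N(r))=h_r^*$. The first claim follows by monotonicity. If $B$ misses a neighbor $r'$, then Assumption 3 gives $\bar h(r\mid B)\ge\bar h(r\mid[p]\setminus\{r,r'\})\ge h_r^*+\varepsilon$. ∎

## Appendix B: Proof of Lemma IV.1

The vector $\zeta_j$ is a conditional expectation of the change in $X$ caused by resampling $w[j]$. By (2), the squared length of that change has $L^2$ norm at most $kU$. Jensen's inequality gives $\mathrm E|\zeta_j|^4\le(kU)^2$.

Now (F1) gives $\mathrm E|T|^2\le UD$, and (F2) gives $\|T\|_4^2\le3UD$. Since $\eta\le1/120$,

$$
\|\widetilde Y\|_4\le\sqrt{3UD}+3^{1/4}\sqrt{\eta D}\le2\sqrt{UD}.
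$$

For $l\ge0$, let $X_i^{(l)}$ be the conditional expectation of $X_i$ given the innovations in blocks $i-l,\dots,i+l$. The vectors $X_i^{(0)}$ are i.i.d. copies of $T$. There are at most $(|m|-lL)_+$ pairs $(n,j)$ with $n-j=m$ such that $n$ lies in block $i$ and $j$ lies outside these blocks. Using (F1) and $z_+\le\mu e^{z/\mu}$, we obtain

$$
\mathrm E|X_i-X_i^{(l)}|^2\le\sum_{r\in A}\sum_m(|m|-lL)_+\,\mathrm E\Delta_r[m]^2\le kU\mu\,e^{-lL/\mu}. \tag{11}
$$

By (11) with $l=0$, both $(X_1,\dots,X_M)$ and a vector of $M$ independent copies of $X$ are within $W_2$ distance $\sqrt{MkU\mu}$ of $M$ independent copies of $T$. So (F4) and Assumption 1 give

$$
0\le M\,h(X)-h(X_1,\dots,X_M)\le2\sqrt{MkU\mu}\,\sqrt{MD}.
$$

Dividing by $M$ and letting $M\to\infty$ yields $0\le h(X)-L\bar h(A)\le2D\sqrt{U\mu/L}$.

Next, (F3) gives $0\le h(X+\sqrt\eta Z)-h(X)\le\eta D/2$. Both $X+\sqrt\eta Z$ and $\widetilde Y$ have Fisher information at most $D/\eta$. Applying (F4) in both directions,

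$$
|h(X+\sqrt\eta Z)-h(\widetilde Y)|\le D\sqrt{U\mu/(L\eta)}.
$$

Since $U\mu/L\le\beta^3\le\eta^{12}$, the three errors sum to at most $\eta D$. ∎

## Appendix C: Proof of Theorem IV.2

Let $Q$ be the law of $\omega=(w_1,\dots,w_L,z)$, where $z$ is an independent standard Gaussian vector. Put $y(\omega)=T(w)+\sqrt\eta z$, and write $w_{-j}$ for all variables $w_i$ with $i\ne j$. Define the event $H_j=\{|\zeta_j(w)|^2>\tau\}$ and the statistic

$$
V_j(\omega)=\begin{cases}(w_{-j},0,y(\omega))&\text{off }H_j,\\(w_{-j},1,z)&\text{on }H_j.\end{cases}
$$

Let $R_j$ be the Markov kernel that resamples $\omega$ from $Q$ conditionally on $V_j(\omega)$. It keeps the output fixed when the response is small, and keeps the noise fixed when the response is large. On $L^2(Q;\mathbb R^D)$ it acts as the orthogonal projection $\Pi_j=\mathrm E_Q[\,\cdot\mid V_j]$.

Start from $\omega^0=(\mathbf W_\theta,Z)$. Apply $R_1,\dots,R_L$ in turn, with fresh randomness, to obtain $\omega^1,\dots,\omega^L$. Set $Y'=y(\omega^L)$.

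*Proof of (7).* Unconditionally, every $\omega^j$ has law $Q$. Put $g_0=y$ and $g_j=\Pi_jg_{j-1}$. With norms and inner products taken in $L^2(Q;\mathbb R^D)$,

$$
\mathrm E|Y-Y'|^2=2a,\qquad a:=\langle y,y-g_L\rangle .
$$

Let $e_j=\|y-\Pi_jy\|$. The increment $g_{j-1}-g_j$ is orthogonal to the range of $\Pi_j$, and its squared norm is $\|g_{j-1}\|^2-\|g_j\|^2$. By the Cauchy–Schwarz inequality,

$$
a=\sum_j\langle y-\Pi_jy,\ g_{j-1}-g_j\rangle\le\Big(\sum_je_j^2\Big)^{1/2}\big(\|y\|^2-\|g_L\|^2\big)^{1/2}.
$$

Moreover, $\|y\|^2-\|g_L\|^2=2a-\|y-g_L\|^2\le2a$. Hence $a\le2\sum_je_j^2$. This is the argument behind the quantum union bound [19].

The function that equals $y$ off $H_j$ and $\mathrm E_jT+\sqrt\eta z$ on $H_j$ is determined by $V_j$. It differs from $y$ by $\zeta_j\mathbf 1_{H_j}$. Thus $e_j^2\le\mathrm E[|\zeta_j|^2\mathbf 1_{H_j}]$, and (7) follows.

*Proof of (8).* Given $\mathbf W$, let $Q_j$ be the product law under which $w_1,\dots,w_j$ and $z$ have their original laws, while each $w_i$ with $i>j$ is uniform on $W_{i,1},\dots,W_{i,K}$. Then $Q_0$ is the conditional law of $\omega^0$, and $Q_L=Q$.

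The kernel $R_j$ fixes $w_{-j}$. For $Q$-almost every $w_{-j}$, it also preserves the original law of $(w_j,z)$. Since $Q_j$ averages to $Q$ over $\mathbf W$, it follows that $Q_jR_j=Q_j$ almost surely. Kernels contract total variation, so

$$
\mathrm{TV}(Q_0R_1\cdots R_L,Q)\le\sum_j\mathrm{TV}(Q_{j-1}R_j,Q_jR_j).
$$

The kernel $R_j$ depends on its input only through $V_j$. The $j$th term is therefore at most the distance between the laws of $V_j$ under $Q_{j-1}$ and $Q_j$. Under both, $w_{-j}$ has the same law, and this law does not involve the entries $W_{j,a}$. Fix $w_{-j}$, and write $\zeta(u)$ for the value of $\zeta_j$ at $w_j=u$.

Off $H_j$, the last entry of $V_j$ has a sub-probability density with respect to the Gaussian law with mean $\mathrm E_jT$ and covariance $\eta\mathbf I$. This density is the average over $u$ of

$$
\lambda(u,y)=\mathbf 1\{|\zeta(u)|^2\le\tau\}\exp\Big(\frac{\langle\zeta(u),y-\mathrm E_jT\rangle}\eta-\frac{|\zeta(u)|^2}{2\eta}\Big).
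$$

Under $Q_j$ the average is taken over the law of $w_j$. Under $Q_{j-1}$ it is taken over $K$ independent draws from that law. For each $u$, the Gaussian integral of $\lambda(u,\cdot)^2$ is at most $e^{\tau/\eta}$. Hence the expected $L^1$ distance between the two densities is at most $\sqrt{e^{\tau/\eta}/K}$.

On $H_j$, the last entry of $V_j$ is standard Gaussian under both laws. The two probabilities of $H_j$ differ by at most $K^{-1/2}$ in expectation.

The expected total variation is at most half the sum of these two bounds, and so at most $\sqrt{e^{\tau/\eta}/K}$. Summing over $j$ proves (8). ∎

## Appendix D: Proof of Lemma IV.3

*Lower bound.* Let $\Gamma$ be any codebook, and put $\psi(y)=\min\{\varrho_\Gamma(y)^2,|y|^2\}$. The function $e^{-\psi/(2\eta)}$ has integral at most $2(2\pi\eta)^{D/2}$. Nonnegativity of relative entropy gives

$$
\mathrm E\psi(\widetilde Y)\ge\Lambda-2\eta\log2\ge\Lambda-\eta^2D,
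$$

where we used $D\ge2/\eta$. Also,

$$
\ell_\Gamma(y)\ge\psi(y)-(|y|^2-b^2)_+\ge\psi(y)-|y|^4/(4b^2).
$$

By Lemma IV.1, $\mathrm E|\widetilde Y|^4/(4b^2)\le\eta^2D$. Hence, for every codebook,

$$
\mathrm E\,\ell_\Gamma(\widetilde Y)\ge\Lambda-2\eta^2D. \tag{12}
$$

*Upper bound.* Let $P$ be the projection of $T$ onto degree at most $d$. By (F1), $\mathrm E|T-P|^2\le UD/d\le\eta^2D$. Take $\mathbf W,Y,Y'$ from Theorem IV.2, and define the random codebook $\Gamma_{\mathbf W}(\theta)=P(\mathbf W_\theta)$. It has degree at most $d$.

Given $\mathbf W$, convexity bounds the relative entropy of $Y$ with respect to $\Gamma_{\mathbf W}(\theta)+\sqrt\eta Z$ by

$$
\mathrm E_\theta|T(\mathbf W_\theta)-P(\mathbf W_\theta)|^2/(2\eta).
$$

Unconditionally, $\mathbf W_\theta$ has the law of $(w[1],\dots,w[L])$. In particular, $h(Y\mid\mathbf W)\le h(Y)=h(\widetilde Y)$. Since cross-entropy is entropy plus relative entropy,

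$$
\mathrm E\,\ell_{\Gamma_{\mathbf W}}(Y)\le\mathrm E\,\varrho_{\Gamma_{\mathbf W}}(Y)^2\le\Lambda+\eta^2D .
$$

By Lemma IV.1, the right side of (7) is at most $4L(kU)^2/\tau\le\beta^2D$. The right side of (8) is at most $\beta$. Replace $Y$ first by $Y'$, and then by a copy of $\widetilde Y$ independent of $\mathbf W$. By (4), each replacement costs at most $\eta^2D/2$, so

$$
\mathrm E\,\ell_{\Gamma_{\mathbf W}}(\widetilde Y)\le\Lambda+2\eta^2D .
$$

By (12) and Markov's inequality, $\mathrm E[\ell_{\Gamma_{\mathbf W}}(\widetilde Y)\mid\mathbf W]\le\Lambda+6\eta^2D$ with probability at least $1/2$. Since $\mathrm E|P|^2\le UD$, we also have $\mathrm E_\theta|\Gamma_{\mathbf W}(\theta)|^2\le4UD$ with probability at least $3/4$. Fix a table with both properties. Its codebook is within $\beta\sqrt D$ of a member of $\mathcal C$. By (4), that member has expected loss at most $\Lambda+7\eta^2D$. ∎

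## Appendix E: Proof of Lemma IV.4

We compare the blocks $X_i$ with the i.i.d. vectors $X_i^{(0)}$ of Appendix B. For $l\ge1$, let

$$
B_{i,l}=\big\{|X_i^{(l)}-X_i^{(l-1)}|>2^{-l}\beta\sqrt D\big\}.
$$

This event depends only on the innovations in blocks $i-l,\dots,i+l$. Put $\kappa=4U\mu/(L\beta^2)$, so that $e^9\kappa\le\beta/4$ and $4e^{-L/\mu}\le4\mu/L\le\kappa$. By (11) and Chebyshev's inequality,

$$
\mathrm P(B_{i,l})\le\kappa\,(4e^{-L/\mu})^{l-1}\le\kappa^l .
$$

Call $i\in[M]$ *bad* if some $B_{i,l}$ occurs. If $i$ is not bad, martingale convergence gives $|X_i-X_i^{(0)}|\le\beta\sqrt D$.

Suppose that more than $\beta M$ indices are bad. For each bad $i$, choose an $l$ such that $B_{i,l}$ occurs. By the Vitali covering lemma, some disjoint subfamily of the intervals $[i-l,i+l]$ contains at least $\beta M/3$ integers in total. Since $2l+1\le3l$, this subfamily satisfies $\sum l\ge\beta M/9$.

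Events attached to disjoint intervals are independent. A union bound over all such subfamilies shows that the probability of having more than $\beta M$ bad indices is at most

$$
\sum_{\text{subfamilies}}\prod\kappa^l\le e^{-\beta M}\Big(1+\sum_{l\ge1}(e^9\kappa)^l\Big)^M\le e^{-\beta M}(1+\beta/2)^M\le e^{-\beta M/2}.
$$

Outside this event, replacing every $X_i$ by $X_i^{(0)}$ changes each empirical loss by at most $\beta b^2+2b\beta\sqrt D\le\eta^2D$.

The vectors $X_i^{(0)}+\sqrt\eta Z_i$ are i.i.d. copies of $\widetilde Y$. By Hoeffding's inequality and (4), the probability that their empirical loss deviates from its mean by more than $\eta^2D$ for some $\Gamma\in\mathcal C$ is at most $2|\mathcal C|e^{-8\beta^2M}$. The two failure probabilities sum to at most $3|\mathcal C|e^{-\beta^2M}$. ∎

## Appendix F: Proof of Theorem V.1

*Preliminaries.* Let the $v_r[n]$ be i.i.d. with density (3). We specify a sample by a *label* with at most eight values, numbered $0,\dots,7$, and a *residual* of modulus at most $9$. The sample is $20\cdot\text{label}+\text{residual}$, minus its mean. Label and residual can be read off from the sample, and any two values of the sample differ by less than $160$. Unless stated otherwise, the residual is $v_r[n]$. Components that are not mentioned equal $v_r[n]$ and are isolated nodes.

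Let $\Phi(z)=\sum_{i\ge1}z^{2i}/(2i(2i-1))$, which is $\log2$ minus the entropy of a random sign with mean $z$. If $\sigma$ is a uniform sign and $V$ is a real function of a random element $O$, then

$$
I(\sigma;O)=\mathrm E\,\Phi(\mathrm E[\sigma\mid O])\ge\tfrac12\mathrm E\big(\mathrm E[\sigma\mid O]\big)^2\ge\frac{(\mathrm E\,\sigma V)^2}{2\,\mathrm EV^2}. \tag{13}
$$

If a process has the local Markov property for a graph whose edges all have positive strength, then that graph is its CIG. Indeed, non-adjacent nodes are conditionally independent by weak union, and adjacent nodes are not, by Lemma II.1(a).

### 1. The bound $N^*>\mu^{q/4}$

*Construction.* Let $\nu$ be the power of two in $(\mu/2,\mu]$. The hypotheses give $f(s-1)\le1$, $q\ge\max\{100s^2,1/f\}$ and $\nu\ge128q^2$. We call the nodes $j=3,\dots,s+1$ *children*.

At each time, the innovation consists of the following independent variables:

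- the $v_r$ and uniform signs $a,a',\sigma,u,u'$;
- for each child, a Bernoulli variable $\alpha_j$ with mean $f$;
- for each child, signs $\xi_j,\xi_j'$ with mean $\rho$, where $\Phi(\rho)=2\varepsilon$.

Let $\mathbf H$ be a $\nu\times\nu$ Hadamard matrix. For a tensor $g\in(\mathbb R^\nu)^{\otimes q}$, put

$$
\mathbf a_j[n]=\nu^{-1/2}\big(H_{j,i}\,a[n-i]\big)_{i=1}^\nu,\qquad G_j[n]=\langle g,\mathbf a_j[n]^{\otimes q}\rangle .
$$

The process $\mathrm P_g$ is defined as follows. Node 1 has label $(a,a',u)$ and node 2 has label $(\sigma,u')$. Child $j$ has label $(\alpha_j,u\xi_j,u'\xi_j')$ and residual

$$
e_j[n]=\begin{cases}v_j[n]&\text{if }\alpha_j[n]=0,\\ \sqrt f\,\big(v_j[n]+a'[n]\sigma[n]\sin G_j[n]\big)&\text{if }\alpha_j[n]=1.\end{cases}
$$

The process $\mathrm P_{\rm null}$ is defined in the same way, with the $G_j[n]$ replaced by fresh i.i.d. standard Gaussian variables. All residuals have mean zero, so the centering does not depend on $g$.

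*Assumption 1.* Given all variables other than the $v_r[n]$, the samples are independent. Each has Fisher information below $1/6$, except that a child with $\alpha_j[n]=1$ has Fisher information below $1/(6f)$. By convexity, every block has Fisher information at most $1/3$ per entry.

*Assumption 2.* Under both laws, the children are conditionally independent given $x_1$ and $x_2$. Thus $\mathrm P_g$ is locally Markov for the graph with the edge $(1,2)$ and all edges $(1,j)$, $(2,j)$. This graph has degree $s$.

Under $\mathrm P_{\rm null}$, symmetry of the Gaussian makes the collections $(x_1,(u\xi_j)_j)$, $(x_2,(u'\xi_j')_j)$ and $(\alpha_j,e_j)_j$ independent. So $\mathrm P_{\rm null}$ is locally Markov for the same graph without the edge $(1,2)$.

*Assumption 3.* The collections $(a,a',\sigma,\alpha,e)$, $(u,(u\xi_j)_j)$, $(u',(u'\xi'_j)_j)$ and $(v_1,v_2)$ are independent, so conditional mutual informations add over them.

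Fix a child $j$ and let $\hat u=\mathrm E[u\mid(u\xi_i)_{i\ne j}]$. By (13),

$$
\mathrm E\hat u^2\le2I(u;(u\xi_i)_{i\ne j})\le2s\Phi(\rho)=4s\varepsilon .
$$

Under both laws, the edge $(1,j)$ therefore has strength at least

$$
I\big(u;u\xi_j\mid(u\xi_i)_{i\ne j}\big)=\Phi(\rho)-\mathrm E\Phi(\rho\hat u)\ge\Phi(\rho)(1-\mathrm E\hat u^2)\ge\varepsilon .
$$

The same holds for $(2,j)$.

Now consider the edge $(1,2)$ under $\mathrm P_g$. The number $S(g)=\mathrm E\sin^2G_j[n]$ does not depend on $j$ or $n$. Suppose that

$$
S(g)\ge1/3. \tag{14}
$$

The sequence $\sigma$ enters $(\alpha,e)$ only through $a'\sigma$, so it is independent of $(\alpha,e)$. On any finite time interval, therefore,

$$
I(a,a';\sigma\mid\alpha,e)=I(\sigma;a,a',\alpha,e)\ge\sum_nI(\sigma[n];a,a',\alpha,e).
$$

For all but the first $\nu$ times of the interval, we may apply (13) with

$$
V=f^{-1/2}a'[n]\sum_j\alpha_j[n]\,e_j[n]\sin G_j[n].
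$$

Here $\mathrm E\,\sigma[n]V=f(s-1)S(g)$, and $\mathrm EV^2\le64f(s-1)+\mathrm E(\sum_j\alpha_j[n])^2\le66f(s-1)$. The edge $(1,2)$ thus has strength at least $f(s-1)/1188\ge\varepsilon$.

*Assumption 4.* The process $\mathrm P_{\rm null}$ is i.i.d. over time and satisfies (2), since $160^2\le U$. Under $\mathrm P_g$, resampling $w[0]$ also affects the children at times $m=1,\dots,\nu$, where

$$
\Delta_j[m]^2\le f\,\alpha_j[m]\,(G_j[m]-G_j^*[m])^2 .
$$

Let $\phi_m(g)=\mathrm E(G_j[m]-G_j^*[m])^4$, which does not depend on $j$. The variables $\alpha_j[m]$ are independent of the signs, so by the Cauchy–Schwarz inequality

$$
\mathrm E\Big(\sum_{m=1}^\nu\Delta_j[m]^2\Big)^2\le f^2(f+f^2\nu)\sum_m\phi_m(g)\le2f^4\nu\sum_m\phi_m(g).
$$

Suppose that

$$
\nu\sum_m\phi_m(g)\le4800\,q^2. \tag{15}
$$

Since $e^{m/\mu}\le e$ for $m\le\nu$, the left side of (2) is then at most $160^2+267f^2q\le U$.

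We conclude that $\mathrm P_{\rm null}\in\mathcal M$, and that $\mathrm P_g\in\mathcal M$ whenever (14) and (15) hold.

*A random tensor.* Let $g$ have i.i.d. standard Gaussian entries. Given the signs, the $G_j[n]$ are jointly Gaussian with unit variances and covariances $\langle\mathbf a_j[n],\mathbf a_{j'}[n']\rangle^q$.

The difference $G_j[m]-G_j^*[m]$ has conditional variance at most $2(1-(1-2/\nu)^q)\le4q/\nu$. Hence $\mathrm E\phi_m(g)\le48q^2/\nu^2$, and (15) fails with probability at most $0.01$.

Next, $\mathrm ES(g)=(1-e^{-2})/2>0.43$. By Gebelein's inequality, functions of two jointly Gaussian variables have correlation at most the absolute correlation of those variables. Thus $\operatorname{Var}S(g)\le\mathrm E|\langle\mathbf a,\tilde{\mathbf a}\rangle|^q\le1/\nu$, where $\mathbf a,\tilde{\mathbf a}$ are independent normalized sign vectors. So (14) also fails with probability at most $0.01$.

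*Indistinguishability.* Let $\Sigma$ be the conditional covariance matrix of the $G_j[n]$, over all children and all $n\in[N]$. For $n=n'$ and $j\ne j'$, the vectors $\mathbf a_j[n]$ and $\mathbf a_{j'}[n']$ are orthogonal. For $n\ne n'$, their inner product is an average of $\nu$ independent uniform signs, because the pairs $\{n-i,n'-i\}$ form a forest. Its $2q$th moment is at most $(2q/\nu)^q$. Hence, in Frobenius norm,

$$
\mathrm E\|\Sigma-\mathbf I\|_F\le sN(2q/\nu)^{q/2}.
$$

The centered Gaussian laws with covariances $\Sigma$ and $\mathbf I$ are within total variation $2\|\Sigma-\mathbf I\|_F$. This is trivial if the norm exceeds $1/2$. Otherwise it follows from Pinsker's inequality and $\lambda-1-\log\lambda\le(\lambda-1)^2$ for $\lambda\ge1/2$.

The observations are a fixed function of the innovations and the $G_j[n]$. So, for $N\le\mu^{q/4}$, the laws of $N$ samples satisfy

$$
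\mathrm{TV}(\mathrm E_g\mathrm P_g,\mathrm P_{\rm null})\le2sN(4q/\mu)^{q/2}\le2s(16q^2/\mu)^{q/4}\le2s\,2^{-q}<0.1 .
$$

A method with error at most $1/3$ on $\mathcal M$ reports the edge $(1,2)$ with probability at least $0.98\cdot\frac23$ under the mixture, and at most $\frac13$ under $\mathrm P_{\rm null}$. The difference exceeds $0.3$, which is a contradiction.

### 2. The bound $N^*\ge c\mu\log p$

Now let $\nu=\lfloor\mu\rfloor$. Take i.i.d. uniform signs $\sigma[n]$ and i.i.d. standard Gaussian variables $z[n]$, and define the gate

$$
\gamma[n]=\min\Big\{1,\Big(\nu^{-1/2}\sum_{i=1}^\nu z[n-i]\Big)_+\Big\}.
$$

In a *linked pair*, the first node has label $\sigma[n]$ and the second equals $\gamma[n]\sigma[n]+v_2[n]$. An *unlinked pair* has $\gamma\equiv0$.

Assumption 1 holds by convexity. The weighted response energy is at most $160^2+e\,(z[0]-z^*[0])^2$, so (2) holds. Since $\mathrm E\gamma[n]>0.3$, (13) shows that a linked pair has strength at least $0.09/130\ge\varepsilon$.

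The probability that $\gamma$ vanishes at $\nu$ consecutive times is positive for each $\nu$. By Donsker's theorem it has a positive lower limit, so it exceeds an absolute constant $c_0\in(0,1)$. The moving sums are nonnegatively correlated. Slepian's inequality then shows that $\gamma$ vanishes on all of $[N]$ with probability at least $\pi_N:=c_0^{\lceil N/\nu\rceil}$. The observations of a linked and an unlinked pair are therefore within total variation $1-\pi_N$.

Take $\lfloor p/2\rfloor$ independent pairs, each linked independently with probability $1/2$. Every resulting process lies in $\mathcal M$. The posterior factorizes over the pairs, so any method succeeds with probability at most $(1-\pi_N/2)^{\lfloor p/2\rfloor}$.

Success probability $2/3$ thus requires $\lfloor p/2\rfloor\pi_N<1$, which gives

$$
N^*+\nu\ge\nu\,\frac{\log\lfloor p/2\rfloor}{\log(1/c_0)}.
$$

Together with $N^*\ge\mu$ from the first part, this proves the claim. ∎

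## Appendix G: Proof of Theorem V.3

We let rare innovations carry whole waveforms, a device related to the one in [25]. Samples are encoded as in Appendix F.

Let $\nu=\lfloor\mu\rfloor$, and let $\Psi$ be a permutation of $\{\pm1\}^\nu$. Besides the $v_r[n]$, the innovation at time $n$ contains a flag that is raised with probability $1/\nu$, a uniform word $\mathbf m[n]\in\{\pm1\}^\nu$, and two uniform signs, all independent.

We define two output signs at each time $n$. If a flag was raised in $(n-\nu,n]$, let $n'$ be the latest such time. The output signs are then the entries at position $n-n'+1$ of $\mathbf m[n']$ and of $\Psi(\mathbf m[n'])$. Otherwise they are the two uniform signs of time $n$. The label of node 1 consists of the current flag and the first output sign. The label of node 2 is the second output sign.

Assumption 1 holds by convexity, and Assumption 2 is immediate. Resampling $w[0]$ affects only time 0 unless the old or the new flag is raised. That event has probability at most $2/\nu$, and it affects at most $\nu$ samples. Each sample changes by less than $80$. The expected weighted response energy is therefore at most $80^2(1+2e)\le U$.

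The labels of node 2 are i.i.d. uniform signs. Those belonging to a word that is not interrupted by a new flag are determined by $x_1$. They make up a fraction $(1-1/\nu)^{\nu-1}\ge1/e$ of all times. Hence the edge $(1,2)$ has strength at least $(\log2)/e>1/4$, for every $\Psi$.

Now draw $\Psi$ uniformly at random. The observations involve at most $N+\nu$ pairs $(\mathbf m[n],\Psi(\mathbf m[n]))$. By the birthday bound, their joint law is within total variation $(N+\nu)^22^{-\nu}$ of that of independent uniform pairs.

With independent uniform pairs, $x_1$ and $x_2$ are independent i.i.d. sequences. That process belongs to the class and has an empty CIG. Error probability at most $1/3$ therefore requires $(N+\nu)^22^{-\nu}\ge1/3$, which gives $N\ge2^{\nu/2-1}-\mu$. ∎

## References

[1] A. Jung, "Learning the conditional independence structure of stationary time series: A multitask learning approach," *IEEE Trans. Signal Process.*, vol. 63, 2015; arXiv:1404.1361.

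[2] R. Dahlhaus, "Graphical interaction models for multivariate time series," *Metrika*, vol. 51, 2000.

[3] G. Hannak, A. Jung, and N. Görtz, "On the information-theoretic limits of graphical model selection for Gaussian time series," arXiv:1403.0740.

[4] A. Jung, G. Hannak, and N. Görtz, "Graphical LASSO based model selection for time series," arXiv:1410.1184.

[5] J. K. Tugnait, "On sparse high-dimensional graphical model learning for dependent time series," arXiv:2111.07897; "Conditional independence graph learning from dependent data via time-delay embedding," arXiv:2611.34616.

[6] M. Fiecas, C. Leng, W. Liu, and Y. Yu, "Spectral analysis of high-dimensional time series," *Electron. J. Stat.*, vol. 13, 2019.

[7] J. Krampe and E. Paparoditis, "Frequency domain statistical inference for high-dimensional time series," arXiv:2206.02250.

[8] L. Wang, L. Shen, and Z. Zhou, "Sparse spectral precision matrix estimation for high-dimensional time series," arXiv:2611.41520.

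[9] A. Bhattacharya, J. Johannes, and S. Subba Rao, "Conditionally specified graphical modeling of stationary multivariate time series," arXiv:2508.13572.

[10] C. J. Quinn, N. Kiyavash, and T. P. Coleman, "Directed information graphs," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[11] J. Shi and R. D. Shah, "Conditional independence testing in time series," arXiv:2609.20772.

[12] Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy, "Convergence of smoothed empirical measures with applications to entropy estimation," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[13] P. Bizeul and B. Klartag, "Entropy and learning of Lipschitz functions under log-concave measures," arXiv:2509.10355.

[14] "Learning a distribution can be exponentially easier than learning its score," arXiv:2612.27425.

[15] B. Ghazi, P. Kamath, and P. Raghavendra, "Dimension reduction for polynomials over Gaussian space and applications," arXiv:1708.03808.

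[16] W. B. Wu, "Nonlinear system theory: Another look at dependence," *Proc. Natl. Acad. Sci. USA*, vol. 102, 2005.

[17] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[18] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[19] J. Gao, "Quantum union bounds for sequential projective measurements," *Phys. Rev. A*, vol. 92, 2015; R. O'Donnell and R. Venkateswaran, "The quantum union bound made easy," in *Proc. SOSA*, 2022.

[20] F. Otto and C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *J. Funct. Anal.*, vol. 173, 2000; C. Villani, *Optimal Transport: Old and New*, Springer, 2009, Ch. 20.

[21] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge Univ. Press, 2014.

[22] E. Rio, "Moment inequalities for sums of dependent random variables under projective conditions," *J. Theoret. Probab.*, vol. 22, 2009.

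[23] A. Dembo, T. M. Cover, and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[24] P. Netrapalli, S. Banerjee, S. Sanghavi, and S. Shakkottai, "Greedy learning of Markov network structure," in *Proc. Allerton Conf.*, 2010.

[25] P. J. Bickel and P. Bühlmann, "What is a linear process?" *Proc. Natl. Acad. Sci. USA*, vol. 93, 1996.

[26] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.
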